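# Expectations of collapsing spectral clusterings: right on average, wrong in nearly every sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single remote data point can make spectral clustering collapse: the algorithm splits off this point and leaves all other data in one cluster. Dölz and Weygandt treat the clustering of corrupted data as a random set and compare several expectations of it, among them a new spectral expectation. We ask whether such an expectation can be correct although nearly all of the samples it averages have collapsed.

We show that the spectral expectation can. If $m$ arbitrary points are added to $n$ reference points, it stays consistent as long as the probability of a clean sample is much larger than $m/n$. This threshold is sharp, whereas the Vorob'ev and ODF-expectations fail at every fixed positive probability of one outlier. For Laplace noise of a fixed small level in the plane, we prove that a sample collapses with probability tending to one, and that the spectral expectation nevertheless converges to the population clustering. In this case the infinite data and infinite Monte Carlo sample limits do not commute.

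## 1. Introduction

### 1.1. Motivation

Dölz and Weygandt [6] cluster a randomly corrupted data set, evaluate the result on a fixed reference data set, and average. They consider the Vorob'ev expectation, the oriented distance function (ODF) expectation, and a spectral expectation, which thresholds the mean eigenfunction. For the last two they give a consistency theorem in which the number of data points and the number of Monte Carlo samples may tend to infinity in either order.

Their analysis keeps the corrupted data in a compact set, so that the individual samples are already consistent. Outliers and unbounded noise leave every such set, and individual samples can then be useless. This raises the question whether averaging can *create* consistency. Can an expected clustering be right when nearly all of its samples are wrong?

### 1.2. Averaging sets versus averaging eigenfunctions

The Vorob'ev and ODF-expectations see a sample only through its cluster. The spectral expectation also sees the amplitude of the eigenfunction. The eigenfunction is normalized on the corrupted data but evaluated on the reference data, so an eigenfunction that concentrates on outliers leaves only a faint trace.

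We show that, up to a small error, the trace of a sample is a multiple of the correct eigenfunction. Gauging the sign makes this multiple nonnegative. Collapsed samples therefore hardly contribute to the mean, and a vanishing minority of intact samples can determine it.

### 1.3. Related work

Consistency of spectral clustering on compact data spaces is due to von Luxburg, Belkin, and Bousquet [10], on which [6] builds. Recent stability results assume bounded noise [2], or that every ball of bandwidth size carries enough mass to contain sample points [5]. Both assumptions exclude the remote points studied here.

The existence of such points is well understood. Adler, Bobrowski, and Weinberger [1] showed that exponential noise produces a dense core surrounded by layers of isolated points. See also [7] for nearest neighbour distances and [4] for the resulting disconnectedness of similarity graphs. Our decomposition in Section 5.3 follows this picture. Collapse is to be expected from these works, but we also need the sign and size of the eigenfunction on the reference data.

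For sparse graphs, Zhang and Rohe [11] explain how eigenvectors localize on the periphery and how regularization prevents this. We leave the graph Laplacian unchanged and remove no points. We know of no earlier result in which an expectation of spectral clusterings is consistent while its samples are not.

### 1.4. Contributions

1. For arbitrary additional data, we prove a nonasymptotic error bound for the spectral expectation and show that its threshold is sharp. The Vorob'ev and ODF-expectations admit no comparable bound (Theorem 3.1 and Proposition 3.2).
2. For measurement noise whose population operator has a spectral gap, we give a consistency criterion for the spectral expectation that needs no further condition on the tails (Theorem 4.1 and Corollary 4.2).
3. For Laplace noise in the plane, we show that typical samples collapse, that the spectral expectation is consistent at small noise levels, and that the order of the two limits matters (Theorem 5.1).

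### 1.5. Outline

Section 2 fixes the setting. Section 3 treats additional data, Section 4 general measurement noise, and Section 5 Laplace noise. Section 6 concludes.

## 2. Spectral clustering on unbounded corrupted data

### 2.1. Spectral clustering

Let $\mathcal X\subset\{x\in\mathbb R^d:|x|\le R\}$ be compact and let $k(x,y)=e^{-|x-y|^2/2}$, so that the bandwidth is the unit of length. Reference data lie in $\mathcal X$, while corrupted data may lie anywhere. Data sets are finite and may contain repetitions. In subscripts and arguments we identify a data set $Y$ with its sample measure $\mathbb P_Y$. Constants $c,C>0$ may change from line to line and never depend on $n$.

For a probability measure $\nu$ on $\mathbb R^d$, put
$$
d_\nu(x)=\int k(x,y)\,\mathrm d\nu(y),\qquad
P_\nu h(x)=\frac{\int k(x,y)h(y)\,\mathrm d\nu(y)}{d_\nu(x)},\qquad
\langle g,h\rangle_\nu=\int gh\,d_\nu\,\mathrm d\nu .
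$$
The operator $P_\nu$ fixes the constants and is self-adjoint and positive semidefinite. It is a contraction for $\|\cdot\|_\nu$ and for $\|\cdot\|_\infty$. Let $1=\mu_1(\nu)\ge\mu_2(\nu)\ge\dots\ge0$ be its Courant–Fischer values. For a data set, the numbers $1-\mu_j$ are the eigenvalues of the normalized graph Laplacian.

Suppose that $\nu$ is a sample measure with at least two distinct points, or that $\mu_2(\nu)>\mu_3(\nu)$. Then $\mu_2(\nu)$ is a positive eigenvalue. We choose an eigenfunction $g_\nu\perp1$ with $\|g_\nu\|_\nu=1$, extend it to $\mathbb R^d$ by $g_\nu=P_\nu g_\nu/\mu_2(\nu)$, and set
$$f_\nu=\sqrt{d_\nu}\,g_\nu .$$
For a data set $Y$, this is the second eigenfunction of the operator $\mathcal U_Y$ of [6], normalized in $L^2(\mathbb P_Y)$. Its restriction to $Y$ is $\sqrt{|Y|}$ times the unit eigenvector of the graph Laplacian. If the eigenvalue is multiple, any measurable choice is allowed.

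### 2.2. Gauging and expectations

Let $X\subset\mathcal X$ be a reference data set of $n$ points and let $Y=Y(\omega)$ be a corrupted data set. The symbols $\mathbb P$ and $\mathbb E$ refer to $\omega$ with $X$ fixed. We write $E_M$ for the mean over $M$ independent samples of $\omega$.

We gauge against the uncorrupted data, that is, we choose the sign of $f_Y$ so that
$$\int f_Yf_X\,\mathrm d\mathbb P_X\ge0, \tag{2.1}$$
with a fixed rule for ties. Write $A_{X|\nu}=\{x\in X:f_\nu(x)\ge0\}$ and $A_X=A_{X|X}$. The *spectral expectation* of [6] and its Monte Carlo estimator are
$$
\mathbb E_\sigma=\{x\in X:\mathbb E[f_Y(x)]\ge0\},\qquad
E_{M,\sigma}=\{x\in X:E_M[f_Y(x)]\ge0\}.
$$

We call $\emptyset$ and $X$ *trivial*, and say that a sample *collapses* if $A_{X|Y}$ is trivial. We need only one property of each of the other two expectations. The Vorob'ev expectation has cardinality $\mathbb E|A_{X|Y}|$, up to rounding. The ODF-expectation thresholds the mean of the oriented distance function of $A_{X|Y}$, and this function is identically $+\infty$ or $-\infty$ for a collapsed sample.

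### 2.3. Two auxiliary facts

As in [9], we compare operators for different measures in the reproducing kernel Hilbert space $\mathcal H$ of $k$. Write $k_y=k(\cdot,y)$ and
$$S[\eta]=\int k_y\otimes k_y\,\mathrm d\eta(y),\qquad S_\nu=S[\nu/d_\nu].$$
The map $A\colon\mathcal H\to L^2(\nu)$, $AF=F/\sqrt{d_\nu}$, satisfies $A^*A=S_\nu$ and $AA^*=d_\nu^{1/2}P_\nu d_\nu^{-1/2}$. Hence $S_\nu$ and $P_\nu$ have the same nonzero spectrum, with multiplicities, and
$$f_\nu=F_\nu\big/\sqrt{\mu_2(\nu)\,d_\nu}\qquad\text{on }\mathbb R^d \tag{2.2}$$
for a unit eigenvector $F_\nu$ of $S_\nu$. Unit vectors of $\mathcal H$ are real analytic, bounded by $1$, and $1$-Lipschitz. The same factorization and Schur's test give
$$\|S[\eta]\|\le\sup_x\int k(x,y)\,\mathrm d\eta(y). \tag{2.3}$$

**Lemma 2.1.** *Let $U_1,\dots,U_{2d}$ be the unit balls centred at the points $\pm\sqrt d\,(R+1)e_i$. There is $C=C(R,d)$ such that every probability measure $\nu$ satisfies*
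$$k(x,y)\,\min_j\nu(U_j)\le C\,d_\nu(y)\qquad\text{for }|x|\le R,\ y\in\mathbb R^d.$$

*Proof.* Given $y$, one of the balls satisfies $z\cdot y\ge R|y|\ge x\cdot y$ for all its points $z$. For these, $k(x,y)\le e^{|z|^2/2}k(z,y)$. Integrate over the ball. ∎

Taking $y=x$ also bounds $d_\nu$ from below on $\mathcal X$.

## 3. Expectations under additional data

### 3.1. Robustness of the spectral expectation

**Theorem 3.1.** *Let $\mu_2(X)-\mu_3(X)\ge\gamma>0$. Let $Y=X\cup Z$, where $Z(\omega)\subset\mathbb R^d$ is any random data set with $\mathbb E|Z|\le m$ and $\mathbb P(Z=\emptyset)\ge p>0$. Then there is $\beta\ge p$ such that*
$$\big\|\mathbb E[f_Y]-\beta f_X\big\|_{L^1(\mathbb P_X)}\le C\frac mn,\qquad C=C(R,\gamma).$$
*Consequently, for every $t>0$,*
$$\frac1n\,|\mathbb E_\sigma\triangle A_X|\le\mathbb P_X(|f_X|\le t)+\frac{C}{t}\,\frac{m}{np}.$$

The bound does not depend on where the additional points lie. Suppose that $X$ is sampled from a distribution with a spectral gap whose nodal set has measure zero. Then the right-hand side can be made to vanish as $n\to\infty$ whenever $np/m\to\infty$.

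*Proof.* Write $\|\cdot\|_1$ for the norm of $L^1(\mathbb P_X)$. We claim that for each fixed $Z$ with $j$ points there is $b\ge0$ with
$$\|f_Y-bf_X\|_1\le Cj/n. \tag{3.1}$$
For $j=0$ we can take $b=1$, so the first assertion follows with $\beta=\mathbb E[b]$. The second follows from Markov's inequality, because a misclustered point with $|f_X|>t$ has $|\mathbb E[f_Y]-\beta f_X|\ge pt$.

Since $\|f_Y\|_1\le(1+j/n)^{1/2}$, the choice $b=0$ works when $j\ge cn$. We may thus assume $j\le cn$ for a small $c=c(R,\gamma)$.

*Step 1: the additional points.* For a data set $W$, let $D_W=\sum_{w\in W}k(\cdot,w)$. With $\ell=e^{-2R^2}$ we have $\ell n\le D_X\le D_Y\le D_X+j$ on $X$. Test the Rayleigh quotient with the span of $1$ and $g_X$, both extended by zero to $Z$. This gives
$$\mu:=\mu_2(Y)\ge\frac{\mu_2(X)}{1+j/(\ell n)}\ge\mu_3(X)+\frac\gamma2 .$$
Put $g=g_Y$. From $\sum_YD_Yg^2=(n+j)^2$ we get $\sum_X|g|\le Cn$. Take absolute values in the eigenvalue equation, sum over $Z$, and use $\sum_ZD_Z\le j^2$:
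$$
\mu\sum_ZD_Y|g|\le j\sum_X|g|+\sum_ZD_Z|g|
\le Cjn+j\Big(\sum_ZD_Zg^2\Big)^{1/2}\le Cjn. \tag{3.2}
$$

*Step 2: the reference points.* On $X$ the eigenvalue equation reads
$$(\mu-P_X)g=e,\qquad D_Xe=\sum_{z\in Z}k(\cdot,z)g(z)-\mu D_Zg.$$
By (3.2), $\|e\|_1\le Cj/n$. In the same way, $\sum_YD_Yg=0$ gives $|\langle g,1\rangle_X|\le Cj/n$.

Let $\Pi$ be the orthogonal projection onto $\{1,g_X\}^\perp$. Since $\|P_Xh\|_{C(\mathcal X)}\le\|h\|_1/\ell$, the function $g_X$ is bounded by $C$ on $\mathcal X$, and $\Pi$ has norm at most $C$ on $L^1(\mathbb P_X)$. On the range of $\Pi$, the resolvent $(\mu-P_X)^{-1}$ has norm at most $2/\gamma$ with respect to $\|\cdot\|_X$. Therefore
$$\mu\,\Pi g=\Pi e+(\mu-P_X)^{-1}\Pi P_Xe$$
yields $\|\Pi g\|_1\le Cj/n$. Thus $\|g-bg_X\|_1\le Cj/n$ for $b=\langle g,g_X\rangle_X$.

As $|d_Y-d_X|\le j/n$ and $d_X\ge\ell$ on $X$, this proves (3.1) with a real $b$. The gauge (2.1) forces $b\ge-Cj/n$, so we may replace $b$ by $\max(b,0)$. ∎

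### 3.2. Sharpness and comparison of the expectations

**Proposition 3.2.** *Let $X$ be as in Theorem 3.1, let $1\le m\le n$ be an integer, and let $0<p<1$. Let $Z$ be empty with probability $p$ and consist of $m$ copies of a point $z$ otherwise. If $|z|$ is large enough, then:*

1. *the spectral expectation is trivial whenever $p\le cm/n$, where $c=c(R,\gamma)$;*
2. *the Vorob'ev expectation differs from $A_X$ in at least $(1-p)\min(|A_X|,n-|A_X|)-1$ points;*
3. *the mean oriented distance function is identically $+\infty$ or $-\infty$.*

*Proof.* Consider the sample with $Z\ne\emptyset$. As $|z|\to\infty$, its graph Laplacian converges to that of a graph with two components, of volumes $V=\sum_XD_X\le n^2$ and $m^2$. Up to sign, $g_Y$ therefore converges on $Y$ to the normalized vector that is constant on each component and orthogonal to $1$. For $x\in X$ this gives
$$f_Y(x)^2\longrightarrow\frac{D_X(x)(n+m)m^2}{V(V+m^2)}\ge\frac{\ell m^2}{2n^2}.$$
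For large $|z|$, the function $f_Y$ thus has constant sign on $X$ and modulus at least $\sqrt\ell\,m/(2n)$. Since $|f_X|\le C$ on $X$, the first assertion follows. The sample collapses, so the other two follow from the properties recalled in Section 2.2. ∎

## 4. Consistency analysis for unbounded noise

### 4.1. Shape of the samples

Under measurement noise every point moves, and no sample is clean. Nevertheless an analogue of (3.1) holds.

**Assumption 1.** The points $x_1,\dots,x_n$ of $X$ are independent with law $\mathbb P_{\mathcal X}$ on $\mathcal X$. The corrupted set $Y$ consists of the points $y_i=x_i+\xi_i(\omega)$. The $\xi_i$ are independent of each other and of $X$, with a common bounded and everywhere positive density $q$.

We write $\mathbf P$ and $\mathbf E$ when both data and noise are random. Under $\mathbf P$, the $y_i$ are independent with law $\rho=\mathbb P_{\mathcal X}*q$. The target is the population clustering $A_{X|\rho}$; as in [6], it is defined by the law of the noisy data. "With high probability" means with $\mathbf P$-probability tending to one as $n\to\infty$.

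**Theorem 4.1.** *Let Assumption 1 hold and let $\mu_2(\rho)-\mu_3(\rho)\ge\gamma>0$. For all large $n$ there is a real random variable $b$ with*
$$\mathbf E\,\|f_Y-bf_\rho\|_{C(\mathcal X)}\le Cn^{-\kappa},\qquad\kappa=\frac{\gamma}{16(d+1)\log(2/\gamma)}.$$

The constant $C$ depends on $\rho$, but the exponent depends only on $\gamma$ and $d$. This will be essential in Section 5.

*Proof.* Write $\mu=\mu_2(Y)$ and $\mu_*=\mu_2(\rho)-\gamma/2$.

*Step 1: an exceptional event.* Choose a bounded function $\psi$ with $\langle\psi,1\rangle_\rho=0$ and $\langle\psi,g_\rho\rangle_\rho=1$. Take it so close to $g_\rho$ that the Rayleigh quotient of $P_\rho$ is at least $\mu_2(\rho)-\gamma/4$ on the span of $1$ and $\psi$.

Let $G$ be the event that $\mu\ge\mu_*$ and $\mathbb P_Y(U_j)\ge\rho(U_j)/2$ for all $j$. For $u,v\in\{1,\psi\}$, the numbers $\langle u,v\rangle_Y$ and $\langle u,P_Yv\rangle_Y$ are averages of bounded functions over pairs of sample points. The bounded differences inequality and the Courant–Fischer principle give $\mathbf P(G^c)\le Ce^{-cn}$.

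On $G^c$ we put $b=0$. Since $d_Y\ge1/n$ on $Y$, the Cauchy–Schwarz inequality in the extension formula gives $|f_Y|\le\sqrt n/\mu$ everywhere. Moreover,
$$(n-1)\mu\ge\operatorname{tr}P_Y-1=\frac1n\sum_i\Big(\frac1{d_Y(y_i)}-1\Big)\ge\frac1{n^2}\sum_{i,j}\big(1-k(y_i,y_j)\big).$$
As $\rho$ has a bounded density, $\mathbf P(\max_{j\le6}|y_j-y_1|\le t)\le Ct^5$ for $t\le1$. Hence $\mathbf E[\mu^{-2}]\le Cn^6$. By Cauchy–Schwarz, the contribution of $G^c$ is exponentially small.

*Step 2: test functions.* Let $h$ be deterministic with $\|h\|_\infty\le1$, and put $\Delta=P_Yh-P_\rho h$. Then $|\Delta|\le2$ and
$$d_Y(y)\Delta(y)=\frac1n\sum_jk(y,y_j)\big(h(y_j)-P_\rho h(y)\big).$$
For $y=y_1$, the terms with $j\ne1$ are conditionally independent, centred, and bounded. This gives the first of the estimates
$$\mathbf E\|\Delta\|_Y^2\le2\,\mathbf E|d_Y(y_1)\Delta(y_1)|\le Cn^{-1/2},\qquad \mathbf E\|h\|_Y^2\le\|h\|_\rho^2+\frac1n. \tag{4.1}$$
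The second follows by separating the diagonal terms.

Now suppose also that $h$ is orthogonal to $1$ and $g_\rho$ in $\langle\cdot,\cdot\rangle_\rho$. Then $\|P_\rho^Jh\|_\rho\le\mu_3(\rho)^J$. Apply (4.1) to the functions $P_\rho^jh$ in the identity
$$P_Y^Jh=P_\rho^Jh+\sum_{j=0}^{J-1}P_Y^{J-1-j}(P_Y-P_\rho)P_\rho^jh.$$
We have $\langle g_Y,h\rangle_Y=\mu^{-J}\langle g_Y,P_Y^Jh\rangle_Y$, as well as $\mu_*\ge\gamma/2$ and $\mu_3(\rho)/\mu_*\le1-\gamma/2$. Therefore
$$\mathbf E\big[1_G|\langle g_Y,h\rangle_Y|\big]\le(1-\gamma/2)^J+C(J+1)(2/\gamma)^Jn^{-1/4}\le Cn^{-(d+1)\kappa}, \tag{4.2}$$
where we chose $J=\lfloor\log n/(8\log(2/\gamma))\rfloor$.

*Step 3: evaluation.* Fix $x\in\mathcal X$. The extension formula reads
$$\mu\,d_Y(x)g_Y(x)=\langle g_Y,k_x/d_Y\rangle_Y .$$
By Lemma 2.1, the functions $h_x=k_x/d_\rho$ and, on $G$, $k_x/d_Y$ are bounded uniformly in $x$. Their difference $\Delta$ satisfies $d_Y|\Delta|=h_x|d_Y-d_\rho|$. As in (4.1), this gives $\mathbf E[1_G\|\Delta\|_Y^2]\le Cn^{-1/2}$.

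Since $\langle h_x,g_\rho\rangle_\rho=\mu_2(\rho)d_\rho(x)g_\rho(x)$, we can write
$$h_x=\alpha_x+\mu_2(\rho)d_\rho(x)g_\rho(x)\,\psi+\tilde h_x,$$
where $\alpha_x$ is a constant and $\tilde h_x$ is uniformly bounded and orthogonal to $1$ and $g_\rho$. On $G$ put $b=\mu_2(\rho)\langle g_Y,\psi\rangle_Y/\mu$, which is bounded. Now use $\langle g_Y,1\rangle_Y=0$, apply (4.2) to $\tilde h_x$, and recall that $d_Y(x)\ge c$ on $G$ and $\mathbf E|d_Y(x)-d_\rho(x)|\le n^{-1/2}$. We obtain, uniformly in $x$,
$$\mathbf E\big[1_G|f_Y(x)-bf_\rho(x)|\big]\le Cn^{-(d+1)\kappa}.$$
By (2.2), $f_Y-bf_\rho$ is $C$-Lipschitz on $\mathcal X$ when $G$ occurs. Summing over an $n^{-\kappa}$-net of $\mathcal X$ with $O(n^{d\kappa})$ points finishes the proof. ∎

### 4.2. A consistency criterion

From now on, the sign of $f_X$ is fixed by $\int f_\rho f_X\,\mathrm d\mathbb P_X\ge0$.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mathsf A$ be either $\mathbb E$ or $E_{M_n}$ for some sequence $M_n$. Suppose that for some $a>0$, with high probability,*
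$$\int f_\rho f_X\,\mathrm d\mathbb P_X\ge a\qquad\text{and}\qquad\mathsf A\big[\|f_Y\|_{C(\mathcal X)}\big]\ge n^{-\kappa/2}. \tag{4.3}$$
*Then with high probability there is $\beta>0$ such that*
$$\big\|\beta^{-1}\mathsf A[f_Y]-f_\rho\big\|_{C(\mathcal X)}\le Cn^{-\kappa/4}.$$
*If also $\mathbb P_{\mathcal X}(f_\rho=0)=0$, then $\frac1n\big|\{x\in X:\mathsf A[f_Y(x)]\ge0\}\triangle A_{X|\rho}\big|\to0$ in probability.*

*Proof.* The gauge (2.1) and the first condition give $b\ge-\|f_Y-bf_\rho\|_{C(\mathcal X)}/a$. Thus, with $b_+=\max(b,0)$, the remainder $r=f_Y-b_+f_\rho$ satisfies $\|r\|_{C(\mathcal X)}\le C\|f_Y-bf_\rho\|_{C(\mathcal X)}$. By Theorem 4.1 and Markov's inequality, $\mathsf A[\|r\|_{C(\mathcal X)}]\le n^{-3\kappa/4}$ with high probability.

The second condition then forces $\beta:=\mathsf A[b_+]\ge cn^{-\kappa/2}$, which proves the estimate. The two sets can differ only where $|f_\rho|\le Cn^{-\kappa/4}$, and the expected fraction of such reference points tends to $\mathbb P_{\mathcal X}(f_\rho=0)$. ∎

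## 5. Laplace noise in the plane

### 5.1. Consistency of the expectation without consistency of the samples

We now consider the planar Laplace distribution, which is the standard noise for protecting location data [3].

**Assumption 2.** Assumption 1 holds with $d=2$ and $q(\xi)=(2\pi\varepsilon^2)^{-1}e^{-|\xi|/\varepsilon}$, where $\varepsilon>0$ does not depend on $n$. The measure $\mathbb P_{\mathcal X}$ has a Lebesgue density, and $\mu_2(\mathbb P_{\mathcal X})-\mu_3(\mathbb P_{\mathcal X})=2\gamma>0$. We write $f_0=f_{\mathbb P_{\mathcal X}}$.

**Theorem 5.1.** *Let Assumption 2 hold.*

1. *For every $\varepsilon>0$, a sample collapses with high probability. More precisely,*
$$\min_\pm\Big\|\,nf_Y\mp\frac{\sqrt{d_\rho}}{\langle1,1\rangle_\rho}\Big\|_{C(\mathcal X)}\longrightarrow0\qquad\text{in probability}.$$

2. *There are $\varepsilon_0,K>0$ such that the following holds for $\varepsilon<\varepsilon_0$. We have $\mu_2(\rho)-\mu_3(\rho)\ge\gamma$, both $\{f_\rho>0\}$ and $\{f_\rho<0\}$ have positive $\mathbb P_{\mathcal X}$-measure, and*
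$$\frac1n\,|\mathbb E_\sigma\triangle A_{X|\rho}|\longrightarrow0\qquad\text{in probability}.$$
*The same holds for $E_{M_n,\sigma}$ if $M_n\ge n^{K\varepsilon}$. Moreover, up to sign, $f_\rho\to f_0$ in $C(\mathcal X)$ as $\varepsilon\to0$.*

3. *For every $\varepsilon>0$ and every fixed $M$,*
$$\liminf_{n\to\infty}\mathbf P(E_{M,\sigma}\text{ is trivial})\ge1-M^{-1/2}.$$

**Remark.** By part 1, the oscillation of the coverage function $x\mapsto\mathbb P(x\in A_{X|Y})$ over $X$ tends to zero in probability, and the ODF-expectation degenerates. For $\varepsilon<\varepsilon_0$, letting first $M\to\infty$ and then $n\to\infty$ in $E_{M,\sigma}$ gives the population clustering, whereas the opposite order gives a trivial one. This does not contradict [6], where the corrupted data stay in a compact set.

For the proof, we partition the plane into unit squares $Q$ centred at the points of $\mathbb Z^2$, called *cells*. Let $r_Q$ be the norm of the centre of $Q$, and let $N_Q=|Y\cap Q|$. We use Chernoff's bound in the following form: a Poisson variable or a sum of independent Bernoulli variables with mean $m$ lies outside $[m/2,2m]$ with probability at most $2e^{-m/8}$.

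### 5.2. The rare intact samples

For $x\in\mathcal X$ and every cell,
$$e^{-(r_Q+R+1)/\varepsilon}\le2\pi\varepsilon^2\,\mathbb P(x+\xi\in Q)\le e^{-(r_Q-R-1)/\varepsilon}. \tag{5.1}$$
To each cell with $r_Q>2R+5$ assign a cell $Q'$ with $r_{Q'}\le r_Q-2R-3$, such that all distances between points of $Q$ and $Q'$ are at most $2R+7$. By (5.1),
$$\mathbb P(x+\xi\in Q')\ge e^{1/\varepsilon}\,\mathbb P(x+\xi\in Q). \tag{5.2}$$
Call a probability measure $\nu$ *$\varepsilon$-steep* if $\nu(Q')\ge\frac14e^{1/\varepsilon}\nu(Q)$ for all these cells. Both $\rho$ and $\mathbb P_X$ are $\varepsilon$-steep.

**Lemma 5.2.** *For every $\tau>0$ there are $\varepsilon_1>0$ and a weakly open neighbourhood $\mathcal N$ of $\mathbb P_{\mathcal X}$ such that every $\varepsilon$-steep $\nu\in\mathcal N$ with $\varepsilon<\varepsilon_1$ satisfies*
$$\mu_2(\nu)-\mu_3(\nu)\ge\gamma,\qquad\min_\pm\|f_\nu\mp f_0\|_{C(\mathcal X)}\le\tau.$$

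*Proof.* It suffices to consider a sequence of $\varepsilon_j$-steep measures $\nu_j\to\mathbb P_{\mathcal X}$ with $\varepsilon_j\to0$. Let $0\le\chi\le1$ be continuous, compactly supported, and equal to one on all cells with $r_Q\le2R+5$. The map $y\mapsto k_y\otimes k_y$ is norm continuous, and $d_{\nu_j}\to d_{\mathbb P_{\mathcal X}}>0$ locally uniformly. Hence $S[\chi\nu_j/d_{\nu_j}]\to S_{\mathbb P_{\mathcal X}}$ in norm.

On each remaining cell $Q$ we have $d_{\nu_j}\ge c\,\nu_j(Q')$, so the measure $\nu_j/d_{\nu_j}$ gives $Q$ mass at most $Ce^{-1/\varepsilon_j}$. By (2.3), $\|S[(1-\chi)\nu_j/d_{\nu_j}]\|\to0$. Thus $S_{\nu_j}\to S_{\mathbb P_{\mathcal X}}$ in norm.

Since $k$ is bounded below on $\mathcal X\times\mathcal X$, we have $\mu_2(\mathbb P_{\mathcal X})<1$, so this eigenvalue is simple and isolated. The Courant–Fischer values converge, and so do the eigenvectors $F_{\nu_j}$ up to sign. Now apply (2.2). ∎

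**Lemma 5.3.** *There is $K_0=K_0(R)\ge1$ such that, for each $\varepsilon\le1/(4K_0)$, all large $n$, and every $X\subset\mathcal X$ with $n$ points,*
$$\mathbb P(\mathbb P_Y\text{ is }\varepsilon\text{-steep})\ge n^{-K_0\varepsilon}.$$

*Proof.* Let $m_Q=\mathbb E[N_Q]$. Call $Q$ *regular* if either $m_Q<16$ and $N_Q=0$, or $m_Q\ge16$ and $m_Q/2\le N_Q\le2m_Q$. If all cells are regular, then (5.2) shows that $\mathbb P_Y$ is $\varepsilon$-steep.

The cells with $m_Q\ge n^{1/4}$ are all regular except with probability at most $2ne^{-n^{1/4}/8}$. Let $W$ be the union of the other cells. By (5.1), these have $r_Q\ge\frac34\varepsilon\log n-C_\varepsilon$, so $p_i=\mathbb P(y_i\in W)\le C_\varepsilon n^{-3/4}\log n$.

We use Le Cam's coupling of a Bernoulli variable and a Poisson variable with common mean $p_i$, which fails with probability at most $p_i^2$. It couples $Y\cap W$ to a Poisson process of the same intensity, with failure probability at most $\sum_ip_i^2=o(n^{-1/3})$.

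For the Poisson process the cells are independent. A cell is regular with probability $e^{-m_Q}$ if $m_Q<16$, and with probability at least $1-2e^{-m_Q/8}$ otherwise. Both are at least $\exp(-C\min(m_Q,1/m_Q))$, with an absolute constant $C$.

Define $r_0$ by $ne^{-r_0/\varepsilon}=2\pi\varepsilon^2$. There are $O(1+j)$ cells with $j\le r_Q<j+1$. Since $\varepsilon\le1$, (5.1) gives
$$\sum_Q\min(m_Q,1/m_Q)\le\sum_Qe^{-(|r_Q-r_0|-R-1)_+}\le C_R(1+r_0).$$
As $r_0=\varepsilon\log n+O_\varepsilon(1)$, all cells are regular with probability at least $c_\varepsilon n^{-C'_R\varepsilon}-o(n^{-1/3})$. Take $K_0=\max(1,2C'_R)$. ∎

*Proof of Theorem 5.1, part 2.* As $\varepsilon\to0$, the measures $\rho$ converge weakly to $\mathbb P_{\mathcal X}$. Lemma 5.2 gives the gap and $f_\rho\to f_0$. Because $g_{\mathbb P_{\mathcal X}}\perp1$, the function $f_0$ takes both signs on sets of positive measure, and so does $f_\rho$ for small $\varepsilon$. By (2.2) and analyticity, $\mathbb P_{\mathcal X}(f_\rho=0)=0$.

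Fix $\tau=1/2$ in Lemma 5.2 and put $K=2K_0$. Choose $\varepsilon_0\le\varepsilon_1$ so small that the preceding statements hold, that $\rho\in\mathcal N$ for $\varepsilon<\varepsilon_0$, and that $K\varepsilon_0<\kappa/2$. This is possible because $\kappa$ does not depend on $\varepsilon$. It remains to verify (4.3).

Lemma 5.2 also shows that $f_X\to f_0$ in probability, up to sign. Hence the first condition holds with $a=1/4$.

The set $\mathcal N$ contains a neighbourhood of $\rho$ defined by finitely many bounded test functions, so $\mathbf P(\mathbb P_Y\notin\mathcal N)\le Ce^{-cn}$. Also, $\|f_0\|_{C(\mathcal X)}\ge1$. Markov's inequality and Lemmas 5.2 and 5.3 show that, with high probability over $X$,
$$\mathbb P\big(\|f_Y\|_{C(\mathcal X)}\ge\tfrac12\big)\ge\tfrac12n^{-K_0\varepsilon}.$$
This gives the second condition for $\mathsf A=\mathbb E$. If $M_n\ge n^{2K_0\varepsilon}$, Chebyshev's inequality shows that, with high probability, at least a fraction $\frac14n^{-K_0\varepsilon}$ of the Monte Carlo samples have $\|f_Y\|_{C(\mathcal X)}\ge\frac12$. This gives the condition for $\mathsf A=E_{M_n}$. Corollary 4.2 applies in both cases. ∎

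### 5.3. Collapse of the typical samples

In this subsection $\varepsilon>0$ is arbitrary, and constants may depend on it. We work under $\mathbf P$, so the $y_i$ are independent with density comparable to $e^{-|y|/\varepsilon}$. Put
$$L=\varepsilon\log\log n,\qquad r(a)=\varepsilon\log n+aL,\qquad\delta=(\log n)^{-2}.$$
The intensity of $Y$ at radius $r(a)$ is of order $(\log n)^{-a}$. The expected number of points beyond this radius is of order $(\log n)^{1-a}$. Every power of $\log n$ is $e^{O(L)}$.

Split $Y$ into the *tail* $T=\{y\in Y:|y|>r(0.8)\}$ and the *bulk* $B=Y\setminus T$. Call a cell *inner* if $r_Q\le r(-0.05)$. Write $D=nd_Y$ and $s_B=\sum_{z\in B}k(\cdot,z)$. For $y\in Y$, let $s(y)=D(y)-1$ be its total similarity to the other points.

**Lemma 5.4.** *With high probability the following hold.*

1. *Inner cells have $n\rho(Q)/2\le N_Q\le2n\rho(Q)$, and all other cells have $N_Q\le\log n$. No point lies beyond $r(1.1)$, and $|T|\le(\log n)^{0.3}$.*
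2. *The points of $T$ have mutual distances at least $3L$.*
3. *Some point of $T$ has no other point of $Y$ within distance $0.9L$.*
4. *Distinct $y,y'\in T$ satisfy $|\log s_B(y)-\log s_B(y')|\ge\delta$.*

*Proof.* Item 1 follows from Markov's inequality and Chernoff bounds. Indeed, only $O(\log^2n)$ cells meet the disc of radius $r(1.1)$. Inner cells have mean count at least $c(\log n)^{0.05}$, and the others at most $C(\log n)^{0.05}$.

The expected number of pairs violating item 2 is at most $C(\log n)^{0.2}L^2(\log n)^{-0.8}\to0$.

For item 3, the number of points beyond $r(0.95)$ is at least $c(\log n)^{0.05}$ with high probability. Each has a neighbour within $0.9L$ with conditional probability at most $CL^2(\log n)^{-0.05}$. So the expected number of those with such a neighbour is $O(L^2)=o((\log n)^{0.05})$.

For item 4, condition on the bulk points and their indices. The tail points are then independent, with bounded density in the coordinates given by the angle and $t=|y|-r(0.8)$. All bulk points have norm at most $r(0.8)$, so $\partial_t\log s_B\le-t$ along every ray. Thus $\log s_B$ lies in a given interval of length $2\delta$ only for $t$ in an interval of length at most $2\sqrt\delta$. A given pair violates item 4 with probability at most $C/\log n$, and by item 1 there are at most $(\log n)^{0.6}$ pairs. ∎

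Assume these properties from now on. Summing the Gaussian over cells and using item 1 gives
$$D(y)\le C\log n\,\big(1+ne^{-|y|/\varepsilon}\big). \tag{5.3}$$
For $h\colon Y\to\mathbb R$, define
$$\mathsf Lh(y)=\sum_{z\in Y}k(y,z)\big(h(y)-h(z)\big),\qquad\mathcal E(h)=\sum_Yh\,\mathsf Lh=\frac12\sum_{y,z\in Y}k(y,z)\big(h(y)-h(z)\big)^2.$$

**Lemma 5.5.** *There is $\Gamma=e^{(0.85L)^2/2+O(L)}$ such that every $h\colon Y\to\mathbb R$ satisfies*
$$\min_{a\in\mathbb R}\sum_BD\,(h-a)^2\le\Gamma\,\mathcal E(h).$$

*Proof.* Assign an inner cell $Q(y)$ to each $y\in B$. Take its own cell if that is inner, and otherwise an inner cell within distance $0.85L+O(1)$. By (5.3) and Lemma 5.4, $D(y)\le e^{O(L)}N_{Q(y)}$, and at most $e^{O(L)}N_Q$ points are assigned to $Q$.

Let $a_Q$ be the mean of $h$ over $Y\cap Q$. Jensen's inequality gives
$$\sum_{y\in B}D(y)\big(h(y)-a_{Q(y)}\big)^2\le e^{O(L)}\sum_{y\in B}\ \sum_{z\in Y\cap Q(y)}\big(h(y)-h(z)\big)^2\le e^{(0.85L)^2/2+O(L)}\mathcal E(h).$$
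Similarly, adjacent inner cells satisfy $N_{Q_1}N_{Q_2}(a_{Q_1}-a_{Q_2})^2\le C\mathcal E(h)$.

Join an inner cell $Q$ to the central cell $Q_0$ by $O(\log n)$ adjacent cells with decreasing radii. Each contains at least $cN_Q$ points, so $N_Q^2(a_Q-a_{Q_0})^2\le C(\log n)^2\mathcal E(h)$. Summing over the $O(\log^2n)$ inner cells gives
$$\sum_{y\in B}D(y)\big(a_{Q(y)}-a_{Q_0}\big)^2\le e^{O(L)}\mathcal E(h).$$
The assertion follows with $a=a_{Q_0}$. ∎

*Proof of Theorem 5.1, parts 1 and 3.* Write $g=g_Y$ and $\lambda=1-\mu_2(Y)$, so that $\mathsf Lg=\lambda Dg$. Put $V=\sum_YD$ and $\Sigma=\sum_YD|g|$.

*Step 1: the most isolated point.* Let $y^*$ minimize $s$ on $T$. A cell at distance $u$ from a tail point contains at most $C e^{u/\varepsilon}\log n$ points. Applying this to the point from item 3 of Lemma 5.4 gives
$$s(y^*)\le e^{-(0.9L)^2/2+O(L)}.$$
The centred indicator of $y^*$, used as a test vector, gives $\lambda\le s(y^*)(1+O(1/n))$.

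Every $y\in T$ is within $1.15L+O(1)$ of an inner cell, so $s_B(y)\ge e^{-(1.15L)^2/2-O(L)}$. By item 2 of Lemma 5.4,
$$s(y)-s_B(y)\le|T|\,e^{-9L^2/2}\le e^{-L^2}s(y). \tag{5.4}$$
Item 4 therefore gives $s(y)\ge e^{\delta/2}s(y^*)$ for the other tail points. For large $n$ it follows that
$$s(y)-\lambda D(y)=s(y)\Big(1-\lambda-\frac\lambda{s(y)}\Big)\ge\frac\delta4\,s(y),\qquad y\in T\setminus\{y^*\}. \tag{5.5}$$

*Step 2: the bulk.* Let $\bar g$ be the $D$-weighted mean of $g$ over $B$. We turn Lemma 5.5 into an $L^1$ estimate, using the usual passage from relaxation time to mixing time [8].

For $h\colon B\to\mathbb R$, let $\hat h$ be its extension to $Y$ with $\mathsf L\hat h=0$ on $T$. The values of $\hat h$ are convex combinations of those of $h$. Put $\mathsf Gh=D^{-1}\mathsf L\hat h|_B$. Then $-\mathsf G$ generates a Markov chain on $B$ that is reversible with respect to $D$ and has Dirichlet form $\mathcal E(\hat h)$. By Lemma 5.5, its spectral gap is at least $1/\Gamma$.

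Let $\varphi$ be $\operatorname{sign}(g-\bar g)$ minus its $D$-weighted mean over $B$. Since $D\ge1$ on $Y$ and $V\le n^2$,
$$\|e^{-t\mathsf G}\varphi\|_\infty\le2\min\big(1,ne^{-t/\Gamma}\big).$$
Thus $u=\int_0^\infty e^{-t\mathsf G}\varphi\,\mathrm dt$ solves $\mathsf Gu=\varphi$ and satisfies $\|\hat u\|_\infty\le2\Gamma(1+\log n)$. Consequently,
$$
\sum_BD|g-\bar g|=\sum_BD\varphi g=\sum_Yg\,\mathsf L\hat u=\lambda\sum_YDg\hat u\le2\lambda\Gamma(1+\log n)\Sigma\le e^{-cL^2}\Sigma, \tag{5.6}
$$
because $0.85<0.9$. As $|\bar g|\le2\Sigma/n$, we also obtain $\max_B|g|\le e^{-cL^2}\Sigma$.

*Step 3: the tail.* At $y\in T$ the eigenvalue equation reads
$$\big(s(y)-\lambda D(y)\big)g(y)=\sum_{z\ne y}k(y,z)g(z).$$
By (5.4), (5.5), and $|g|\le\Sigma$ on $Y$, every $y\in T\setminus\{y^*\}$ satisfies
$$|g(y)|\le\frac4\delta\Big(\max_B|g|+e^{-L^2}\Sigma\Big)\le e^{-cL^2}\Sigma.$$
Since $\sum_TD\le e^{O(L)}$ by (5.3), this and (5.6) give
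$$\sum_{y\ne y^*}D(y)|g(y)-\bar g|=o(\Sigma),\qquad\max_{y\ne y^*}|g(y)|=o(\Sigma). \tag{5.7}$$

*Step 4: the amplitude.* We have $D(y^*)\to1$. By (5.7), the identities $\sum_YDg=0$ and $\sum_YD|g|=\Sigma$ become
$$\bar gV+g(y^*)=o(\Sigma),\qquad|\bar g|V+|g(y^*)|=\Sigma+o(\Sigma).$$
Hence $|\bar g|V\sim|g(y^*)|\sim\Sigma/2$. The normalization gives $n^2=\sum_YDg^2=g(y^*)^2+o(\Sigma^2)$, so $\Sigma\sim2n$. Since $V/n^2\to\langle1,1\rangle_\rho$ in probability, we conclude that $n|\bar g|\to1/\langle1,1\rangle_\rho$ in probability.

By Lemma 2.1, with high probability $k(x,y)\le CD(y)/n$ and $D(x)\ge cn$ for all $x\in\mathcal X$ and $y\in Y$. Also, $k(x,y^*)\le e^{-c\log^2n}$. The extension formula and (5.7) now give, uniformly on $\mathcal X$,
$$
|(1-\lambda)g(x)-\bar g|\le\frac1{D(x)}\sum_{y\in Y}k(x,y)|g(y)-\bar g|\le\frac{o(\Sigma)}{n^2}+Ce^{-c\log^2n}=o(1/n).
$$
Finally, $\lambda\to0$ and $d_Y\to d_\rho$ uniformly on $\mathcal X$ in probability. This proves part 1.

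*Step 5: finitely many samples.* Fix $M$. By part 1, each of the $M$ functions $nf_Y$ equals $\pm\sqrt{d_\rho}/\langle1,1\rangle_\rho$ up to an error that tends to zero in $C(\mathcal X)$ in probability. With high probability, their mean therefore has constant sign on $\mathcal X$ unless the $M$ signs sum to zero.

This cannot happen for odd $M$. For even $M$, the signs are independent and identically distributed given $X$, so it happens with probability at most $\binom M{M/2}2^{-M}\le M^{-1/2}$. This proves part 3. ∎

## 6. Conclusion

An expected spectral clustering can be right although nearly all of its samples are wrong. Under additional data, the spectral expectation tolerates a probability of contamination that tends to one, with the sharp threshold $p\asymp m/n$ for the probability of a clean sample. Under small planar Laplace noise, it recovers the population clustering from rare intact samples, which a Monte Carlo estimator of fixed size eventually misses.

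The same mechanism is a warning for uncertainty quantification. A plausible spectral expectation says little about the reliability of a single run, so it should be reported together with the amplitude of the mean eigenfunction or the expected misclustering rate.

Unlike Theorem 3.1, the collapse in Theorem 5.1 is an asymptotic statement, and our proof needs $\varepsilon\log\log n$ to be large. Lemma 5.3 relies on the boundary of the planar data cloud having length of order $\varepsilon\log n$. We leave open whether the spectral expectation stays consistent for large $\varepsilon$, or for Laplace noise in dimension three and higher.
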